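# Pullback Spaces of Motion Submanifolds: When a Kernel Sees Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a motion is retained by its pullback space. A motion is an analytic embedding $\gamma$ of a known compact manifold $S$ in $\mathbb R^d$, and its pullback space is the native space of the kernel $K^X(\gamma(s),\gamma(s'))$. For kernels whose Fourier transforms decay like $e^{-2a|\xi|^\alpha}$, $0<\alpha<1$, a necessary and sufficient condition is derived for one pullback space to contain another. The dependence on the motion changes at the exponents $2/3,\,4/5,\,6/7,\dots$. The space always records speed. It records the magnitude of the acceleration exactly when $\alpha>2/3$, that of the jerk exactly when $\alpha>4/5$, and so on. On every compact analytic submanifold, the space equals the corresponding Laplace–Beltrami space if and only if $\alpha\le 2/3$. It determines every periodic motion in $\mathbb R^d$ up to congruence if and only if $\alpha>(2d-2)/(2d-1)$. The paper ends with examples for periodic gaits.

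## I. Introduction

Kernels restricted from Euclidean space to a submanifold are used in animal motion studies [1], [2], in scattered data approximation [3], [4], and in Gaussian process regression [5]. Powell and Kurdila [1] describe a motion by an unknown map $\gamma$ from a known manifold $S$ onto a configuration manifold $Q\subset X=\mathbb R^d$. They seek smooth estimates of $\gamma$ in the pullback space $\mathbb H_\gamma=\{g\circ\gamma: g\in\mathbb H^X\}$ of an ambient native space $\mathbb H^X$. This space is defined through the map being estimated, and their experiments use a kernel on a template circle in its place.

This raises the question of when two motions have the same pullback space. Answers are available at two extremes of smoothness. For kernels with algebraic Fourier decay, Fuselier and Wright [3, Thm. 5] show that the space is a Sobolev space, so it does not depend on $\gamma$. The later results in [4], [5] also concern finitely smooth kernels. For the Gaussian and related entire kernels on domains with interior, only affine maps preserve the native space [7], [8]. In between, restricted kernels can be diagonalized on round spheres [6], and composition estimates in Gevrey norms are known with a loss of width [9]. We know of no exact result for infinitely smooth kernels of this intermediate type on general submanifolds.

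The tools used here come from complex analysis. We use exponentially weighted spaces of holomorphic functions in the manner of Sjöstrand [10], and the weighted integral formulas of Berndtsson and Andersson [11], [12]. We also use the analytic continuation of eigenfunctions [13], [14] and of the heat kernel [15]. The step that avoids any loss of smoothness is to let the Gaussian shape parameter vary from point to point inside the integral formula.

Sections II-A to II-C introduce the spaces and their properties. The primary result, proved in Section II-D, is that for analytic embeddings $\gamma,\eta$ and Fourier decay $e^{-2a|\xi|^\alpha}$,

$$
\mathbb H_\eta\subseteq\mathbb H_\gamma\iff |\operatorname{Im}\eta|\le|\operatorname{Im}\gamma|+C|\operatorname{Im}\gamma|^{1/(1-\alpha)}
$$

for some $C$, on a complex neighborhood of $S$. Section II-E deduces that the theorem of Fuselier and Wright has an intrinsic analogue precisely up to $\alpha=2/3$, and identifies the geometry seen beyond that exponent. Section III treats periodic gaits and shows that the pattern breaks at $\alpha=1$.

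## II. Problem Formulation

### A. Kinematics and Complex Geometry

Let $S$ be a compact, connected, real analytic manifold of dimension $k\ge1$, without boundary. A *motion* is a real analytic embedding $\gamma:S\to X=\mathbb R^d$. Motions extend holomorphically to a neighborhood of $S$ in its complexification, where local coordinates are written $z=x+iy$. Constants $c,C>0$ may change from line to line.

A motion has two *phases* $D(s,s')$: the squared chord $|\gamma(s)-\gamma(s')|^2$, and the squared geodesic distance of the induced metric $g$. Both are symmetric and analytic near the diagonal, with $D(x+u,x-u)=4g_x(u,u)+O(|u|^4)$. The *height* $h\ge 0$ of a phase is defined by

$$
h(z)^2=-\tfrac14D(z,\bar z)=g_x(y,y)+O(|y|^4). \tag{1}
$$

The function $h^2$ is analytic and even in $y$. The chord has height $h_\gamma=|\operatorname{Im}\gamma|$. On a small coordinate ball,

$$
\operatorname{Re}D(z,\bar z')+2h(z)^2+2h(z')^2\ge c|z-z'|^2. \tag{2}
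$$

Indeed, the left side equals $-\frac12[D(z,\bar z)+D(z',\bar z')-D(z,\bar z')-D(z',\bar z)]$, and $-\frac12\partial_s\partial_{s'}D=g$ on the real diagonal.

### B. Function Spaces on the Manifold

Fix $a>0$, $b\in\mathbb R$ and $0<\alpha<1$. The ambient kernel is

$$
K^X(x,x')=\int e^{i\xi\cdot(x-x')}\sigma(\xi)\,d\xi,\qquad \sigma(\xi)\asymp(1+|\xi|)^be^{-2a|\xi|^\alpha},
$$

with $\sigma$ even. The rotationally symmetric $\alpha$-stable densities are examples. The native space $\mathbb H^X$ consists of the functions $g=\int\hat g(\xi)e^{i\xi\cdot x}d\xi$ with $\|g\|^2=\int|\hat g|^2/\sigma<\infty$. We allow complex values, which does not affect inclusions.

The pullback space $\mathbb H_\gamma$ has the kernel $K^X(\gamma(s),\gamma(s'))$. By [16], inclusions between such spaces are bounded. Moreover, $\mathbb H_\eta\subseteq\mathbb H_\gamma$ means that the Gram matrices satisfy $\mathbf K_\eta\preceq C\,\mathbf K_\gamma$, with one constant for all sample sets.

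Let $\varphi_j$ be a real orthonormal eigenbasis for the metric induced by $\gamma$, with $-\Delta\varphi_j=\lambda_j^2\varphi_j$. The *intrinsic space* $\mathbb L_\gamma$ is defined by the norm

$$
\|f\|^2=\sum_j(1+\lambda_j)^{-b'}e^{2a\lambda_j^\alpha}|\langle f,\varphi_j\rangle|^2,\qquad b'=b+(d-k)(1-\alpha/2).
$$

We assign the chord phase to $\mathbb H_\gamma$ and the geodesic phase to $\mathbb L_\gamma$.

For $\mathbb L_\gamma$ we need Boutet de Monvel's theorem [13], [14]. Let $h$ be the geodesic height and let $\varepsilon>0$ be small. Then the $\varphi_j$ extend holomorphically to the tube $\{h<\varepsilon\}$, and the norm of the Hardy space of this tube satisfies

$$
\|f\|^2_{L^2(\{h=\varepsilon\})}\asymp\sum_j(1+\lambda_j)^{-(k-1)/2}e^{2\varepsilon\lambda_j}|\langle f,\varphi_j\rangle|^2. \tag{3}
$$

### C. Gaussian Mixtures

Put $\theta=\alpha/(2-\alpha)$ and $w(\beta)=\beta^{b_0}e^{-a_0\beta^\theta}$, where $a_0$ and $b_0$ are determined by

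$$
\min_{u>0}\Big(\frac1{4u}+a_0u^\theta\Big)=2a,\qquad (2-\alpha)\Big(b_0+1-\frac d2\Big)-\frac\alpha2=b.
$$

For fixed $l$ and $\beta_0\ge1$, the substitution $\beta=r^{2-\alpha}u$ and Laplace's method give

$$
\int_{\beta_0}^\infty\beta^{-l/2}e^{-r^2/4\beta}w(\beta)\,d\beta\asymp(1+r)^{b+(d-l)(1-\alpha/2)}e^{-2ar^\alpha},\qquad r\ge0. \tag{4}
$$

Thus $K^X$ is equivalent to an average of the Gaussian kernels $e^{-\beta|x-x'|^2}$ used in [1].

Fix $\alpha'\in(\alpha,1)$. A *Gevrey function* will mean a compactly supported function on $X$ of Gevrey order $1/\alpha'$. Such functions provide cutoffs and partitions of unity. A family with common support and common Gevrey bounds satisfies $|\hat\psi(\xi)|\le Ce^{-c|\xi|^{\alpha'}}$ uniformly.

**Lemma 1.** *Let $H$ be $\mathbb H_\gamma$ or $\mathbb L_\gamma$, with phase $D$ and height $h$, and let $\beta_0$ be large.*

*(P1) In an equivalent norm, $H$ has the kernel $\int_{\beta_0}^\infty K_\beta\,w(\beta)\,d\beta$, with each $K_\beta$ positive semidefinite. Every point of $S$ is the center of a complex coordinate ball $B$ such that, for all $\beta\ge\beta_0$, $K_\beta=N_\beta e^{-\beta D}$ on $B\times B$, with $N_\beta$ holomorphic and $|N_\beta-1|\le\frac12$.*

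*(P2) For each $c>0$ there is $C$ such that $|\hat\psi(\xi)|\le e^{-c|\xi|^{\alpha'}}$ implies $\|(\psi\circ\gamma)f\|_H\le C\|f\|_H$.*

*(P3) Let $\mathcal E_r$ be the set of holomorphic functions $\varphi$ with $|\varphi|\le e^{rh}$ on a fixed small complex neighborhood of $S$. Every complex measure $u$ on $S$ satisfies*

$$
\|u\|_{H^*}\le C\sup_{r\ge0}\ \sup_{\varphi\in\mathcal E_r}(1+r)^Ce^{-ar^\alpha}|u(\varphi)|.
$$

*Proof.* Let $H=\mathbb H_\gamma$. Property (P1) is (4) with $l=d$ and $N_\beta=1$. Multiplication by $e^{i\xi\cdot x}$ has norm at most $Ce^{C|\xi|^\alpha}$ on $\mathbb H^X$, and integration against $\hat\psi$ gives (P2). For (P3), note that $\|u\|^2_{H^*}=\int|u(e^{i\xi\cdot\gamma})|^2\sigma\,d\xi$ and $e^{i\xi\cdot\gamma}\in\mathcal E_{|\xi|}$.

Now let $H=\mathbb L_\gamma$, and take the normalized heat kernel

$$
K_\beta(s,s')=(\pi/\beta)^{k/2}\sum_je^{-\lambda_j^2/4\beta}\varphi_j(s)\varphi_j(s').
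$$

Equation (4) with $l=k$ gives the mixture. The local form of $K_\beta$ is due to [15], and a proof is included in the Appendix.

Since $K_\beta(z,\bar z)\le2e^{4\beta h^2}$, we have $|\varphi_j|\le C\beta^{k/4}e^{\lambda_j^2/8\beta+2\beta h^2}$. The choice $\beta=\beta_0+\lambda_j^2/(4+4\lambda_jh)$ yields

$$
|\varphi_j|\le C(1+\lambda_j)^{k/2}e^{\lambda_jh}
$$

(compare [17]). With Weyl's law, this proves (P3).

For (P2), let $\Pi_l$ be the spectral projection onto $l\le\lambda_j<l+1$. Multiplication by $e^{i\xi\cdot\gamma}$ is unitary on $L^2(S)$, and it has norm at most $e^{C|\xi|}$ on the Hardy space. Using (3) when $l\ge l'$, and adjoints otherwise, we obtain

$$
\|\Pi_le^{i\xi\cdot\gamma}\Pi_{l'}\|_{L^2\to L^2}\le\min\{1,\,Ce^{C|\xi|-\varepsilon|l-l'|/2}\}.
$$

Integrate against $\hat\psi$, splitting the integral at $|\xi|=\varepsilon|l-l'|/4C$. This gives $\|\Pi_l(\psi\circ\gamma)\Pi_{l'}\|\le Ce^{-c|l-l'|^{\alpha'}}$. The weights of $\mathbb L_\gamma$ at levels $l$ and $l'$ have ratio at most $Ce^{C|l-l'|^\alpha}$, so Young's inequality proves (P2). ∎

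We record two consequences of (P1). Let $G_\beta$ be the native space of $K_\beta$. The map $s\mapsto(K_\beta(\cdot,s))_\beta$ is a feature map into the direct integral of the $G_\beta$. Hence

$$
\|f\|_H^2\asymp\min\Big\{\int\|f_\beta\|^2_{G_\beta}w\,d\beta\ :\ f=\int f_\beta\,w\,d\beta\Big\}. \tag{5}
$$

Next, shrink $B$ by a fixed factor. By Cauchy's estimates for $K_\beta$, the Taylor series of $s\mapsto K_\beta(\cdot,s)$ converges in $G_\beta$ on $B$. Each $f\in G_\beta$ therefore extends to $B$ by $f(z)=\langle f,K_\beta(\cdot,\bar z)\rangle$. Put

$$
e_{\beta,z}=e^{-2\beta h(z)^2}K_\beta(\cdot,\bar z)\in G_\beta.
$$

By (2), $|\langle e_{\beta,z},e_{\beta,z'}\rangle|\le2e^{-c\beta|z-z'|^2}$, and consequently $|e_{\beta,z}|\le2$ on $S$. Schur's test and duality give

$$
\Big\|\int_Bv(z)e_{\beta,z}\,dV\Big\|^2_{G_\beta}\le C\beta^{-k}\int_B|v|^2dV,
\qquad
\int_B|f|^2e^{-4\beta h^2}dV\le C\beta^{-k}\|f\|^2_{G_\beta}. \tag{6}
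$$

Finally, we state the Berndtsson–Andersson formula [11], [12]. For a ball $B\subset\mathbb C^k$ centered at $0$, there is $\delta>0$ such that

$$
f(s)=\int_Bf(z)\,e^{-p(z)\cdot(s-z)}\,\mathcal P\big(s,z,\bar\partial p(z)\big)\,dV(z) \tag{7}
$$

whenever $f$ is holomorphic on $B$, $p\in C^1(B;\mathbb C^k)$, and $\max_j|s_j|<\delta$. Here $\mathcal P\,dV$ is the $(k,k)$ component of

$$
\exp\Big(\frac{-1}{2\pi i}\,\bar\partial\sum_jp_j\,dz_j\Big)\wedge\Big(\chi-\bar\partial\chi\wedge\sum_{l=1}^k\frac{\partial|z|^2\wedge(\bar\partial\partial|z|^2)^{l-1}}{(2\pi i)^l(|z|^2-\bar z\cdot s)^l}\Big),
$$

where $\chi\in C_c^\infty(B)$ equals $1$ on $\frac12B$. In particular, $\mathcal P$ is a polynomial of degree at most $k$ in $\bar\partial p$, with bounded coefficients that are holomorphic in $s$.

### D. Comparison of Pullback Spaces

The primary result is stated so that it also covers the intrinsic spaces.

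**Theorem 1.** *Let $\gamma,\eta$ be motions. Let $H$ be $\mathbb H_\gamma$ or $\mathbb L_\gamma$, with height $h$. Let $H_1$ be $\mathbb H_\eta$ or $\mathbb L_\eta$, with height $h_1$. If*

$$
h_1\le h+Ch^{1/(1-\alpha)} \tag{8}
$$

*on a complex neighborhood of $S$, then $H_1\subseteq H$. When $H_1=\mathbb H_\eta$, condition (8) is also necessary.*

*Proof of sufficiency.* Write $\phi=h^2$ and $\phi_1=h_1^2$, and work where $\phi\le1$. Squaring (8) gives $\phi_1\le\phi+C\phi^{1/(1-\theta)}$. By (1), this forces $g_\eta\le g_\gamma$, and therefore also $\phi_1\le\phi+C\phi^2$. Hence

$$
\phi_1\le\phi+C_0\phi^q,\qquad q=\max\{2,\,1/(1-\theta)\}.
$$

Define the $C^1$ function $m=1+(C_0+1)\phi^{q-1}$, so that $m\phi\ge\phi_1+\phi^q$. Since $q-1\ge q\theta$ and $\theta<1$,

$$
\log\frac{w(\beta)}{w(\beta m)}\le C+C\beta^\theta\phi^{q-1}\le C+C(\beta\phi^q)^\theta\le C'+4\beta\phi^q.
$$

This gives the key inequality

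$$
\frac{w(\beta)}{w(\beta m)}\,e^{-4\beta m\phi}\le Ce^{-4\beta\phi_1}. \tag{9}
$$

Let $f\in H_1$, and decompose it as $f=\int f_\beta w\,d\beta$ according to (5). Fix a point of $S$ and a small coordinate ball $B$ centered there. By (6) for $H_1$,

$$
I:=\int_{\beta_0}^\infty\!\int_B|f_\beta|^2e^{-4\beta\phi_1}\beta^kw(\beta)\,dV\,d\beta<\infty.
$$

From now on, $D$, $N_\beta$ and $e_{\beta,z}$ refer to $H$. Integration along the segment from $z$ to $s$ gives

$$
D(s,\bar z)+4\phi(z)=D(s,\bar z)-D(z,\bar z)=(s-z)\cdot P(s,z),
$$

with $P$ smooth and holomorphic in $s$. For each $s$, apply (7) with $p(z)=\beta m(z)P(s,z)$. We obtain

$$
f_\beta(s)=\int_Bf_\beta(z)A_\beta(s,z)\,e^{-2\beta m\phi}\,e_{\beta m,z}(s)\,dV(z),
$$

where $m$ and $\phi$ are evaluated at $z$, and $A_\beta=\mathcal P/N_{\beta m}(s,\bar z)$. The amplitude $A_\beta$ is holomorphic in $s$ and bounded by $C\beta^k$. Thus $A_\beta=\sum_\nu A_{\beta,\nu}(z)s^\nu$, with $|A_{\beta,\nu}|\le C\beta^k\delta^{-|\nu|}$.

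Define functions on all of $S$ by

$$
F_\nu=\int_{\beta_0}^\infty\!\int_Bf_\beta(z)A_{\beta,\nu}(z)\,e^{-2\beta m\phi}\,e_{\beta m,z}\,dV\,w(\beta)\,d\beta.
$$

By Cauchy–Schwarz, these integrals converge absolutely, with bound $C\delta^{-|\nu|}I^{1/2}$. Hence $f(s)=\sum_\nu s^\nu F_\nu(s)$ for real $s$ with $\max_j|s_j|<\delta$.

At each fixed $z$, substitute $\mu=\beta m(z)$. Then

$$
F_\nu=\int_{\beta_0}^\infty\Big(\int_Bv_\mu(z)e_{\mu,z}\,dV\Big)w(\mu)\,d\mu,\qquad
v_\mu=\frac{w(\beta)}{m\,w(\mu)}f_\beta A_{\beta,\nu}e^{-2\mu\phi},
$$

where $\beta=\mu/m$, and $v_\mu=0$ if $\beta<\beta_0$. Apply (5) and (6) for $H$, undo the substitution, and use (9):

$$
\|F_\nu\|_H^2\le C\delta^{-2|\nu|}\iint|f_\beta|^2\,\frac{w(\beta)}{w(\beta m)}e^{-4\beta m\phi}\,\beta^kw(\beta)\,dV\,d\beta\le C\delta^{-2|\nu|}I.
$$

Since $\gamma$ is an analytic embedding, there are a neighborhood $O\subset X$ of $\gamma(0)$ and an analytic map $\pi$ with $\pi(\gamma(s))=s$ on $\gamma^{-1}(O)$. We may assume $|\pi_j|<\delta/2$ on a complex neighborhood of $\overline O$. Let $\chi$ be a Gevrey function supported in $O$. By Cauchy's estimates, the functions $(2/\delta)^{|\nu|}\chi\pi^\nu$ have common Gevrey bounds. By (P2), the terms of

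$$
(\chi\circ\gamma)f=\sum_\nu\big((\chi\pi^\nu)\circ\gamma\big)F_\nu
$$

have norm at most $C2^{-|\nu|}I^{1/2}$ in $H$. So $(\chi\circ\gamma)f\in H$, and a finite partition of unity gives $f\in H$.

*Proof of necessity.* Suppose that $\mathbb H_\eta\subseteq H$. Of Lemma 1 we use only (P3). The plan is to test the inclusion on a plane wave adapted to the point where (8) is hardest to satisfy.

For small $\tau>0$, let $z_0$ maximize $h_\eta$ on $\{h=\tau\}$, and put $\mathsf m(\tau)=h_\eta(z_0)-\tau$. By (1), $y\cdot\partial_yh=h(1+O(|y|^2))$, and the same holds for $h_\eta\asymp h$. The level set is therefore smooth, and $dh_\eta=\rho\,dh$ at $z_0$ with $\rho\asymp1$.

Let $\xi_0=\operatorname{Im}\eta(z_0)/h_\eta(z_0)$ and $\ell=\xi_0\cdot\operatorname{Im}\eta$. Then $\ell\le h_\eta$ with equality at $z_0$, so $d\ell=\rho\,dh$ there. Put $\omega(r)=ar^\alpha$, define $R$ by $\omega'(R)=\tau$, and set $R_1=R/\rho$. Thus

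$$
R_1\asymp R\asymp\tau^{-1/(1-\alpha)},\qquad R\tau=\alpha\,\omega(R)\to\infty\quad(\tau\to0).
$$

The test function is $f=e^{-iR_1\xi_0\cdot\eta}$, whose modulus is $e^{R_1\ell}$. Multiply the ambient plane wave by a Gevrey cutoff equal to $1$ on $\eta(S)$. Subadditivity of $\omega$ then gives

$$
\|f\|_H\le C\|f\|_{\mathbb H_\eta}\le R^Ce^{\omega(R_1)}. \tag{10}
$$

In a chart from a fixed finite atlas, write $z_0=x_0+ite$ with $|e|=1$ and $t\asymp\tau$. We restrict all functions to the complex line $\zeta\mapsto x_0+\zeta e$, and now write $\zeta=x+iy$. Set $\kappa=4/\alpha$ and $M=R\tau/(4\kappa t^2)$. The test measure is

$$
u(\varphi)=\int_{-3\kappa t}^{3\kappa t}\frac{\varphi(\zeta)}{f(\zeta)}\,e^{-M(\zeta-it)^2}d\zeta.
$$

Since $Mt^2\to\infty$, we have $u(f)=\sqrt{\pi/M}\,(1+o(1))$. In particular $|u(f)|\ge R^{-C}$.

We bound $\|u\|_{H^*}$ by moving the contour within the rectangle

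$$
\zeta=it+t(x'+iy'),\qquad |x'|\le3\kappa,\quad -1\le y'\le\kappa.
$$

For $y\ge0$, (1) gives $h=yA(x,y)$, where $A$ is positive, even in $y$, and smooth uniformly in $x_0$ and $e$. On the rectangle, therefore,

$$
h-\tau=\tau y'+O(t^2)(|x'|+|y'|).
$$

Let $E=Rh-R_1\ell$. Then $E/R$ extends to a uniformly smooth function that is odd in $y$, and $dE(it)=0$. The derivatives $E_{xx}$ and $E_{yy}$ vanish at $y=0$. Also $E_x$ vanishes at $0$ and at $it$, so $E_{xy}$ vanishes at a point between them. The Hessian of $E$ is thus $O(Rt)$ on the rectangle, and

$$
|E(\zeta)-E(it)|\le CRt^3(x'^2+y'^2).
$$

Let $\varphi\in\mathcal E_r$, where $r=R(1+v)$ and $-1\le v\le1/\kappa$. The modulus of the integrand of $e^{-\omega(r)}u(\varphi)$ is at most $\exp(E(it)-\omega(R)+\Psi)$, where

$$
\Psi=\big[\omega(R)+\tau(r-R)-\omega(r)\big]+(r-R)(h-\tau)+E(\zeta)-E(it)+Mt^2(y'^2-x'^2).
$$

The bracket equals $\omega(R)\big(1+\alpha v-(1+v)^\alpha\big)$, which is at most $\omega(R)v^2=\frac\kappa4R\tau v^2$. Hence

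$$
\frac{\Psi}{R\tau}\le\frac\kappa4v^2+vy'+\frac{y'^2-x'^2}{4\kappa}+Ct\,(v^2+x'^2+y'^2).
$$

Move the contour to $y'=-\kappa v$, joining it to the endpoints by vertical segments. On the horizontal part, the first three terms sum to $-\kappa v^2/2-x'^2/4\kappa$. On the vertical parts, they sum to at most $-3\kappa/4$. So $\Psi\le0$ on the whole contour when $\tau$ is small.

For $v=1/\kappa$, the contour is the original real segment. There the bound on the integrand of $u(\varphi)$ does not depend on $r$, while $(1+r)^Ce^{-\omega(r)}$ decreases for $r\ge R$. This covers all larger $r$, and (P3) gives

$$
\|u\|_{H^*}\le R^Ce^{E(it)-\omega(R)}.
$$

Now $E(it)=R\tau-R_1h_\eta(z_0)$, and $\omega(R_1)-\omega(R)\le\tau(R_1-R)$ by concavity. Together with (10), this yields

$$
R^{-C}\le|u(f)|\le R^Ce^{-R_1\mathsf m(\tau)}.
$$

Therefore $\mathsf m(\tau)\le C\tau^{1/(1-\alpha)}\log(1/\tau)$.

It remains to remove the logarithm. The function $\mathsf m$ is defined from the analytic functions $h^2$ and $h_\eta^2$ on finitely many compact boxes, so it is globally subanalytic. By [18], it either vanishes for small $\tau$ or is asymptotic to $c_1\tau^{q_1}$ with $c_1\ne0$. If $c_1>0$, the last bound forces $q_1\ge1/(1-\alpha)$. In every case (8) holds. ∎

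### E. The Geometry Recorded by a Pullback Space

For a unit-speed analytic curve $\Gamma$ in $X$, we have $\Gamma'\cdot\Gamma'''=-|\Gamma''|^2$. Hence

$$
|\operatorname{Im}\Gamma(s+iy)|^2=y^2+\tfrac13|\Gamma''(s)|^2y^4+O(y^6). \tag{11}
$$

**Theorem 2.** *Let $\gamma$ be any motion. If $\alpha\le2/3$, then $\mathbb H_\gamma=\mathbb L_\gamma$, with equivalent norms. If $\alpha>2/3$, then $\mathbb H_\gamma\not\subseteq\mathbb L_\gamma$, even if $b'$ is replaced by any other real number.*

*Proof.* By (1), the chord and geodesic heights differ by $O(|y|^3)$. If $\alpha\le2/3$, then $1/(1-\alpha)\le3$, so (8) holds in both directions.

Since $\gamma(S)$ contains no line, some unit-speed geodesic $\mathsf c$ has $(\gamma\circ\mathsf c)''(0)\ne0$. Along it, the geodesic phase is $(t-t')^2$, so the geodesic height at $\mathsf c(iy)$ is $|y|$. By (11), the chord height exceeds this by at least $c|y|^3$. Thus (8) fails when $\alpha>2/3$. The necessity proof uses only (P3), which holds for every $b'$. ∎

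**Theorem 3.** *Let $n\ge1$ be the integer with*

$$
\frac{2n-2}{2n-1}<\alpha\le\frac{2n}{2n+1}.
$$

*(a) $\mathbb H_\gamma=\mathbb H_\eta$ if and only if every smooth curve $\mathsf c$ in $S$ satisfies*

$$
|(\gamma\circ\mathsf c)^{(j)}|=|(\eta\circ\mathsf c)^{(j)}|,\qquad j=1,\dots,n.
$$

*(b) If $n>d-k$, this happens if and only if $\gamma$ and $\eta$ are congruent, that is, differ by an isometry of $X$.*

*(c) If $S=S^1$ and $n\le d-1$, there are noncongruent motions with the same pullback space.*

*Proof.* (a) Let $D_\gamma,D_\eta$ be the chord phases. In a chart, expand

$$
(D_\gamma-D_\eta)(x+u,x-u)=\sum_{j\ge1}P_j(x,u),
$$

with $P_j$ homogeneous of degree $2j$ in $u$. Setting $u=iy$ gives $-4(h_\gamma^2-h_\eta^2)$. By Theorem 1, the spaces agree exactly when this is $O(|y|^{1+1/(1-\alpha)})$. The exponent lies in $(2n,2n+2]$, so the condition is $P_1=\dots=P_n=0$.

Along a curve $\mathsf c$, applying $\partial_t^j\partial_{t'}^j$ to $D_\gamma(\mathsf c(t),\mathsf c(t'))$ at $t=t'$ gives $-2|(\gamma\circ\mathsf c)^{(j)}|^2$. So the vanishing of $P_1,\dots,P_n$ implies the stated equalities. Conversely, let $P_j$ be the first term that is not identically zero. Along the line $\mathsf c(t)=x+te$, the same derivative of $D_\gamma-D_\eta$ at $t=t'=0$ equals $(-4)^{-j}(2j)!\,P_j(x,e)$. The stated equalities therefore force $j>n$.

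(b) Congruent motions satisfy the condition in (a). Conversely, if the spaces agree, differentiating $D_\gamma-D_\eta$ on the diagonal gives

$$
\partial^\nu\gamma\cdot\partial^{\nu'}\gamma=\partial^\nu\eta\cdot\partial^{\nu'}\eta,\qquad |\nu|,|\nu'|\ge1,\quad |\nu|+|\nu'|\le2n+1. \tag{12}
$$

Let $O_j^\gamma(s)=\operatorname{span}\{\partial^\nu\gamma(s):1\le|\nu|\le j\}$, and define $O_j^\eta$ likewise. Work on a connected open set where these spaces have constant dimension for $j\le n+1$. Once two consecutive spaces agree, differentiation shows that all later ones do. Since $\dim O_1=k$ and $k+n>d$, we get $O_{n+1}=O_n$ for both motions. Hence $O_n^\gamma$ and $O_n^\eta$ do not depend on $s$.

By (12), there is a linear isometry $T(s):O_n^\gamma\to O_n^\eta$, smooth in $s$, with $T\partial^\nu\gamma=\partial^\nu\eta$ for $1\le|\nu|\le n$. Applying (12) with $|\nu|=n+1$ extends this identity to $|\nu|=n+1$. Differentiating the identity for $|\nu|\le n$ now shows that $T$ is constant. So the motions are congruent on an open set, and by analyticity on all of $S$.

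(c) Let $\gamma$ be a trigonometric polynomial embedding with $\gamma',\dots,\gamma^{(d-1)}$ everywhere independent. Its Frenet frame $F(s)\in SE(d)$ satisfies

$$
F'=F\Big(|\gamma'|E_0+\sum_{j=1}^{d-1}\kappa_jE_j\Big).
$$

Here $E_0$ generates translation along the first axis, and $E_j$ generates rotation in the plane of axes $j$ and $j+1$. The magnitude $|\gamma^{(j)}|$ depends only on the functions $|\gamma'|,\kappa_1,\dots,\kappa_{j-1}$. By (a), it suffices to change $\kappa_{d-1}$ while keeping the curve closed.

Replace $\kappa_{d-1}$ by $\kappa_{d-1}+\psi$, keeping $F(0)$ fixed. The derivative of $F(2\pi)F(0)^{-1}$ at $\psi=0$ is

$$
\psi\mapsto\int_0^{2\pi}\psi(s)Z(s)\,ds,\qquad Z=FE_{d-1}F^{-1}.
$$

Suppose that the $Z(s)$ span $\mathfrak{se}(d)$. Then this map is onto when restricted to trigonometric polynomials of high degree. The implicit function theorem gives arbitrarily small $\psi\ne0$ for which the frame closes. The new curve is an analytic embedding. It is not congruent to $\gamma$, because $\kappa_{d-1}+\psi\ne\pm\kappa_{d-1}$ for small $\psi\neq0$.

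It remains to arrange the spanning condition. The element $Z(s)$ generates rotation about the affine plane $\gamma(s)+\operatorname{span}\{\gamma'(s),\dots,\gamma^{(d-2)}(s)\}$. Up to a nonzero scalar, it is a polynomial in the jet of $\gamma$ at $s$. Rotations about affine $(d-2)$-planes span $\mathfrak{se}(d)$, and jets at finitely many points can be prescribed by Hermite interpolation. Spanning therefore holds outside a proper algebraic subset of the trigonometric polynomial curves of a fixed high degree.

In particular, it holds for some small perturbation of $(\cos s,\sin s,\dots,\cos ls,\sin ls)$, where $l=\lfloor d/2\rfloor$ and a zero is appended if $d$ is odd. This curve is embedded, and its first $d-1$ derivatives are independent. Both properties survive the perturbation. ∎

## III. Examples for Periodic Gaits

As in [1], take $S=S^1$, and let $\iota(s)=(\cos s,\sin s,0,\dots,0)$ be the template circle. Consider unit-speed gaits of period $2\pi$. If $\alpha\le2/3$, Theorem 2 shows that all of them have the same space,

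$$
\mathbb H_\gamma=\mathbb H_\iota=\Big\{\sum_{j\in\mathbb Z}f_je^{ijs}\ :\ \sum_j(1+|j|)^{-b'}e^{2a|j|^\alpha}|f_j|^2<\infty\Big\}.
$$

In this range, replacing the unknown pullback kernel by the template kernel leaves the hypothesis space unchanged.

If $2/3<\alpha\le4/5$, Theorem 1 and (11) show that the spaces are ordered by curvature:

$$
\mathbb H_\eta\subseteq\mathbb H_\gamma\iff|\eta''(s)|\le|\gamma''(s)|\ \text{ for all }s.
$$

The forward implication holds for every $\alpha>2/3$. So $\mathbb H_\gamma\subseteq\mathbb H_\iota$ then implies $\int|\gamma''|^2\le\int|\gamma'|^2$. By Parseval's identity, $\gamma$ has no harmonics above the first, and unit speed makes it a circle. Beyond $2/3$, the template space thus omits part of the pullback space of every other unit-speed gait.

The restriction $\alpha<1$ is essential. The kernel $(1+|x-x'|^2)^{-1}$ has exponential Fourier decay, which corresponds to $\alpha=1$. Consider the gaits

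$$
\gamma(s)=(r_1e^{is},\,r_2e^{2is})\in\mathbb R^4,\qquad r_1,r_2>0,\quad 2r_1^2+12r_2^2=1.
$$

With $u=\cos(s-s')$, the pullback kernel is

$$
\frac1{1+4r_2^2}\Big(\frac1{2-u}+\frac1{u_1+u}\Big),\qquad u_1=\frac1{4r_2^2}-1>2.
$$

Its Fourier coefficients are positive and comparable to $(2-\sqrt3)^{|j|}$. All these gaits therefore share one pullback space, although their squared speeds $\frac12-2r_2^2$ differ. In $\mathbb R^4$, the space determines the gait up to congruence for $6/7<\alpha<1$, while at $\alpha=1$ it need not determine even the speed.

## IV. Conclusions

This paper has characterized all inclusions between pullback spaces of analytic motions, for kernels with stretched-exponential Fourier decay. Up to the exponent $2/3$, the pullback space is an explicit Laplace–Beltrami space. After each threshold $2n/(2n+1)$, it records the magnitude of one more derivative of the motion. After at most $d-k$ thresholds, it determines the motion up to congruence, and this count is sharp for closed curves. Kernels with $\alpha\ge1$, including the Gaussian at a fixed shape parameter, are not classified here.

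## Appendix

We prove the local form in (P1) for the heat kernel $p_t$, where $t=1/4\beta$. The result goes back to [15], and the argument uses the classical heat parametrix.

Use normal coordinates $v$ centered at $s'$, with volume density $J$. The parametrix coefficients are $u_0=J^{-1/2}$ and

$$
(J^{1/2}u_j)(v)=\int_0^1r^{j-1}(J^{1/2}\Delta u_{j-1})(rv)\,dr.
$$

The operator $J^{1/2}\Delta J^{-1/2}$ has bounded holomorphic coefficients for $v$ in a fixed polydisc and $s'$ in a small complex ball. Apply Cauchy's estimates on $j$ nested polydiscs whose radii differ by $c/j$. Each step costs a factor $Cj^2$, and the integrations contribute $1/j!$. Hence $|u_j|+|\Delta u_j|\le(Cj)^j$ for $j\ge1$, on a fixed complex neighborhood of the diagonal.

Fix a small $\epsilon>0$. For small $t$, let $l=\lfloor\epsilon/t\rfloor$ and $U_{t'}=\sum_{j\le l}t'^ju_j$ for $0<t'\le t$. Then $U_{t'}=u_0+O(t)$ on this neighborhood. Let $\chi$ be a smooth cutoff supported near the real diagonal and equal to $1$ on a smaller neighborhood of it. Put

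$$
\tilde p_{t'}=\chi\,(4\pi t')^{-k/2}e^{-D/4t'}U_{t'}.
$$

The residual $(\partial_{t'}-\Delta)\tilde p_{t'}$ is the sum of $-\chi(4\pi t')^{-k/2}e^{-D/4t'}t'^l\Delta u_l$ and terms supported where $d\chi\ne0$. Both parts are $O(e^{-c/t})$, uniformly for $t'\le t$. Duhamel's formula and the maximum principle give $|p_t-\tilde p_t|\le Ce^{-c/t}$ on $S\times S$.

Let $N=(4\pi t)^{k/2}e^{D/4t}p_t$. Then $N-U_t=O(e^{-c/2t})$ on a fixed real neighborhood of a point $(s_0,s_0)$. By (3), $|\varphi_j|\le Ce^{\varepsilon\lambda_j}$ on a smaller tube. The eigenfunction expansion and Weyl's law therefore show that $N-U_t$ is holomorphic and $O(e^{C/t})$ on a fixed complex neighborhood of $(s_0,s_0)$.

Apply the two-constants theorem on half-discs with real diameters. It shows that $N-U_t$ is exponentially small on a smaller complex neighborhood that does not depend on $t$. Since $u_0(s_0,s_0)=1$, shrinking once more gives $|N-1|\le\frac12$ for all small $t$. Compactness of $S$ provides a single $\beta_0$. ∎
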